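# Cryptomorphism up to Isomorphism within Set-Theoretic Type Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the signatures of McAllester's set-theoretic type theory according to the data they present. A signature has finitely many sorts and finitely many symbols of arbitrary simple type. Two classes are called cryptomorphic here if there are expressions translating each into the other that are inverse up to isomorphism. From each signature we compute an ordinal at most $\varepsilon_0+1$. When the isomorphisms must themselves be definable, this ordinal is a complete invariant. Without that requirement groups are cryptomorphic to topological spaces, and the classification depends on the universe of sets. Assuming the consistency of an inaccessible cardinal, two signatures are provably cryptomorphic exactly when their ordinals agree after an explicit rounding, and it is consistent that all signatures are cryptomorphic.

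## 1 Introduction

A signature specifies an interface to a mathematical object, and different interfaces can give access to the same data. A set with a distinguished subset amounts to a pair of sets. A pointed set amounts to a set, since the point can be removed and put back. McAllester [11] formalizes this idea in a dependent type theory with classical set-theoretic semantics. A *natural function* from a class $\sigma$ to a class $\tau$ is an expression $F[x]$ that has type $\tau$ for $x:\sigma$. A cryptomorphism is a pair of mutually inverse natural functions. We ask how many different kinds of data the signatures of this theory can present.

**Cryptomorphism up to Isomorphism.** We write $\sigma\sim\tau$, and call the classes *cryptomorphic*, if there are natural functions $F$ and $G$ satisfying
$$G[F[x]]=_\sigma x \qquad\text{and}\qquad F[G[y]]=_\tau y$$
for all $x:\sigma$ and $y:\tau$. Here $=_\sigma$ is isomorphism. We write $\sigma\approx\tau$, and call the classes *coherently cryptomorphic*, if in addition isomorphisms witnessing these equations can be defined by Boolean expressions.

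McAllester's definition requires the composites to be identities. In [13, §3.3] he notes that the version up to isomorphism is also of interest and leaves it aside. Both examples above need this version because they change the carrier sets. All of our results concern $\sim$ and $\approx$.

**The Ordinal of a Signature.** Figure 1 computes an ordinal $o(\sigma)$ from the syntax of a signature $\sigma$, and a rounded ordinal $r(\sigma)$. Rounding moves an ordinal in the interval $[\omega^2,\varepsilon_0)$ down to the nearest term of the sequence $\omega^2,\omega^\omega,\omega^{\omega^\omega},\dots$ and leaves other ordinals unchanged.

| Signature | $o$ | $r$ |
|---|---|---|
| $\mathbf{Set}$, or pointed sets | $\omega$ | $\omega$ |
| a set with three constants | $\omega\cdot5$ | $\omega\cdot5$ |
| a set with two unary predicates | $\omega^4$ | $\omega^2$ |
| a function $\alpha\to\beta$ | $\omega^\omega$ | $\omega^\omega$ |
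| a function $\alpha\to\beta$ and a constant | $\omega^{\omega+1}$ | $\omega^\omega$ |
| functions $\alpha\to\beta$ and $\beta\to\gamma$ | $\omega^{\omega^\omega}$ | $\omega^{\omega^\omega}$ |
| $\mathbf{Endo}\equiv\Sigma_{\alpha:\mathbf{Set}}\;\alpha\to\alpha$ | $\varepsilon_0$ | $\varepsilon_0$ |
| $\mathbf{Graph}\equiv\Sigma_{\alpha:\mathbf{Set}}\;(\alpha\times\alpha)\to\mathbf{Bool}$ | $\varepsilon_0+1$ | $\varepsilon_0+1$ |

We show that $\sigma\approx\tau$ if and only if $o(\sigma)=o(\tau)$. Coherent cryptomorphism of signatures is therefore decidable. We also show that $r(\sigma)=r(\tau)$ implies $\sigma\sim\tau$. The four example classes of [11], namely magmas, groups, hypergraphs and topological spaces, are all cryptomorphic to graphs.

**Dependence on the Universe.** After $\aleph_2$ Cohen reals are added to $L$, the rounded ordinal is a complete invariant for $\sim$. Assuming that an inaccessible cardinal is consistent, it therefore determines exactly which cryptomorphisms between signatures are provable. In $L$ there is one further identification, $\mathbf{Endo}\sim\mathbf{Graph}$. We also characterize the universes in which every signature is cryptomorphic to $\mathbf{Set}$, and obtain one by forcing.

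**Cryptomorphism vs. Other Equivalences.** The theory of type isomorphisms [18] compares simple types while holding the base types fixed. Here the carriers may be rebuilt. Coherent cryptomorphism is a higher-order form of bi-interpretability, close to the definable categorical equivalence of Hudetz [9].

Meadows [14] studies interdefinability using all of set theory. He notes that definable injections between classes satisfy a Schröder–Bernstein theorem. He also notes that under $V=\mathrm{HOD}$ any two definable proper classes, such as groups and topologies, are in definable bijection. Those bijections need not respect isomorphism, and he goes on to develop a finer framework. Natural functions must act on isomorphisms and can increase size by only a fixed number of exponentials. These two constraints produce the invariants found here. We know of no earlier classification of all signatures under these notions.

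Several tools are classical. Coding structures as graphs is treated in [7, §5.5], and a Schröder–Bernstein theorem for groupoids appears in [4]. Our line between tame and wild signatures is familiar from the decision problem [3]. Friedman and Stanley [6] show that countable graphs are Borel reducible to both trees and groups. A cryptomorphism must also rebuild a graph from its code. We show that this can be done for groups, while for unary functions, which include trees, it depends on the universe. Using nonsplit extensions of automorphism groups to defeat definability in a forcing extension goes back to Friedman [5] and to Hodges and Shelah [8]; see also [1].

## 2 Syntax and Semantics

We work in ZFC with a Grothendieck universe $U=V_\theta$, where $\theta$ is inaccessible. Set-theoretic hypotheses are statements about $U$. "Definable" means definable in $U$ without parameters.

We use the formation rules and naive semantics of [11]. The language has $\mathbf{Bool}$, the class $\mathbf{Set}$, dependent pair types, dependent function types over sets, subtypes, and quantifiers over classes. It has no description operator. As in [12, 13], a Boolean side condition, such as the condition for membership in a subtype, is required to be valid rather than derivable.

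A *signature* is a class $\Sigma_{\alpha_1:\mathbf{Set}}\cdots\Sigma_{\alpha_n:\mathbf{Set}}\;T$ with $n\ge1$. Here $T$ is a simple type, built from the sorts $\alpha_i$ and $\mathbf{Bool}$ by $\times$ and $\to$, and may be omitted. A *structure class* is a subtype of a signature. The size $|x|$ of a structure is the total cardinality of its carriers. For finite or infinite $\kappa$ we put $\beth_0(\kappa)=\kappa$ and $\beth_{n+1}(\kappa)=2^{\beth_n(\kappa)}$.

We use two established facts about isomorphism in this setting [12, §4; 13, §4]. First, on a structure class $x=_\sigma y$ holds exactly when there are bijections between the carriers that carry $x$ to $y$. Second, the meanings of expressions commute with transport along such bijections.

A simple type is *prime* if it has the form $A_1\times\cdots\times A_n\to B$, where $n\ge0$, $B$ is a sort or $\mathbf{Bool}$, and the $A_i$ are prime types other than $\mathbf{Bool}$. Every simple type is in definable bijection with a product of prime types. To see this, uncurry, distribute $\to$ over products on its right, and replace $\mathbf{Bool}\to T$ by $T\times T$. We call the prime factors of $T$ the *symbols* of the signature.

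A symbol is *small* if it is a Boolean constant, a constant of some sort, a unary predicate on a sort, or a unary function between sorts. A signature is *tame* if all its symbols are small and no sort is the domain of two unary functions. Otherwise it is *wild*. A tame signature is *cyclic* if its unary functions contain a directed cycle of sorts, possibly a loop.

> **Figure 1: The Ordinal of a Signature.**
>
> (1) If $\sigma$ is wild then $o(\sigma)=\varepsilon_0+1$.
>
> (2) If $\sigma$ is tame and cyclic then $o(\sigma)=\varepsilon_0$.
>
> (3) Otherwise let $\oplus$ be the natural sum of ordinals, and let $k_\beta$ be the number of unary predicates on the sort $\beta$. Define recursively
> $$s_\beta=\bigoplus_{\gamma\to\beta}t_\gamma,\qquad t_\beta=\omega^{s_\beta}\cdot2^{k_\beta},$$
> where the sum is over the function symbols into $\beta$. Let $s$ be the natural sum of the $t_\beta$ over the sorts with no outgoing function. A *core* is a structure generated by its constants, and includes values for all predicates and Boolean constants. There are finitely many cores $C$ up to isomorphism, and each is finite. Put
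> $$o(\sigma)=\bigoplus_C\;\omega^{\,s\,\oplus\,\bigoplus_{a\in C}s_{\mathrm{sort}(a)}}.$$
>
> (4) Let $w_1=\omega^2$, $w_2=\omega^\omega$, and $w_{d+1}=\omega^{w_d}$ for $d\ge2$. If $w_d\le o(\sigma)<w_{d+1}$ then $r(\sigma)=w_d$. In all other cases $r(\sigma)=o(\sigma)$.

Since $s\ge1$, a value of $o(\sigma)$ below $\omega^2$ has the form $\omega\cdot m$ with $m\ge1$.

## 3 Constructions

We first describe the natural functions in ordinary set-theoretic terms. An element, relation or map defined from a structure will always be required to commute with transport.

**Definition 3.1.** A *construction* from $\sigma$ to $\tau$ definably assigns to each $x:\sigma$ a structure $F(x):\tau$ whose carriers are subsets of $T_1[x],\dots,T_m[x]$, for fixed simple types $T_j$. For each isomorphism $x\to y$, the induced bijections $T_j[x]\to T_j[y]$ must restrict to an isomorphism $F(x)\to F(y)$.

**Lemma 3.2.** *Every definable, isomorphism-invariant relation on a structure and elements of simple types over it is given by a Boolean expression. Up to definable isomorphism, the natural functions between structure classes are exactly the constructions.*

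The proof is in Appendix A. With the usual codings by predicates, constructions can use fixed finite sets, disjoint unions, definable quotients and definition by cases. We will use the following properties, which are immediate from the definition.

- A construction $F$ is a functor on isomorphisms. In particular it gives homomorphisms $\mathrm{Aut}(x)\to\mathrm{Aut}(F(x))$.
- There is an $n$ such that $|F(x)|\le\beth_n(|x|)$ for all $x$. In particular $F$ preserves finiteness.
- Definable isomorphisms are natural transformations. So a coherent cryptomorphism is an equivalence of groupoids and preserves automorphism groups.

**Lemma 3.3.** *Suppose that to each isomorphism type $t$ in $\sigma$ we definably assign a structure $f(t):\tau$ whose carriers are subsets of fixed simple types over the ordinal $\beth_n(|t|)+1$, with $n$ fixed. Then some construction sends each structure of type $t$ to a copy of $f(t)$.*

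*Proof.* Let $Y$ be the $n$-fold power set of the disjoint union of the carriers of $x$. The isomorphism classes of well-orderings of subsets of $Y$ form a definably well-ordered set of length greater than $|Y|$. Transport preserves position in this order. Copy $f(t)$ using these classes in place of ordinals. ∎

We say that $\sigma$ *embeds* in $\tau$ if it is cryptomorphic to a subclass of $\tau$ that is itself a structure class. For this it suffices to have a construction $F$ from $\sigma$ to $\tau$, and a construction $G$ defined on the isomorphic copies of values of $F$, with $G(F(x))\cong x$. We say that $\sigma$ *embeds coherently* if the cryptomorphism can be taken to be coherent.

**Lemma 3.4 (Schröder–Bernstein).** *If $\sigma$ and $\tau$ embed in each other then $\sigma\sim\tau$. If they embed coherently in each other then $\sigma\approx\tau$.*

*Proof.* Let $F$ and $G$ be the embeddings, and let $F'$ and $G'$ be their inverses on their images. Let $f$ and $g$ be the induced injections on isomorphism types. Let $\sigma_0$ consist of the structures whose type is $(gf)^n(t)$ for some $n\ge0$ and some $t$ outside the range of $g$. This class is definable.

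From $\sigma$ to $\tau$, use $F$ on $\sigma_0$ and $G'$ elsewhere. In the other direction, use $F'$ on the image of $\sigma_0$ and $G$ elsewhere. The usual argument shows that these constructions are inverse on isomorphism types. In the coherent case the same division into cases defines the required isomorphisms. ∎

## 4 Coherent Cryptomorphism

We now assume the properties in Figure 2, which are proved in Appendix B. A *coding class* is a structure class of simple undirected graphs in which one can define an isolated vertex and the four endpoints of two disjoint edges.

> **Figure 2: Coding Properties.**
>
> (2.1) Every structure class is coherently cryptomorphic to a coding class.
>
> (2.2) Every coding class embeds coherently in every wild signature.
>
> (2.3) Every tame signature embeds coherently in $\mathbf{Endo}$.
>
> (2.4) $\mathbf{Endo}$ embeds coherently in every cyclic tame signature.

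By Lemma 3.4, every wild signature is coherently cryptomorphic to $\mathbf{Graph}$, and every cyclic tame signature is coherently cryptomorphic to $\mathbf{Endo}$.

For the remaining signatures we represent each ordinal below $\varepsilon_0$ by a finite rooted forest. The forest for $\omega^{p_1}\oplus\cdots\oplus\omega^{p_n}$ has $n$ roots, and the forest below the $i$th root is that of $p_i$. Let $K_p$ be the class of rooted trees labeled by nodes of the forest for $p$ as follows. The root is labeled by a root, and each child is labeled by a child of its parent's label. Isomorphisms preserve labels.

Then $K_{p\oplus q}$ is the disjoint union of $K_p$ and $K_q$. Deleting the root identifies a member of $K_{\omega^p}$ with a family of members of $K_p$ indexed by an unstructured set.

**Lemma 4.1.** *If $\sigma$ is tame and not cyclic then $\sigma\approx K_{o(\sigma)}$.*

*Proof.* Regard the image of an element under its outgoing function as its parent. An element of sort $\beta$, together with its descendants, consists of $k_\beta$ truth values and a family of subtrees for each function $\gamma\to\beta$. By induction this is a member of $K_{t_\beta}$.

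Now let $x:\sigma$ and let $C$ be the core generated by its constants. The core is closed under taking parents, and each of its elements is named by a term. Removing it leaves disjoint trees. Those with no parent form a family of members of $K_s$. Those attached to $a\in C$ form a family of members of $K_{s_{\mathrm{sort}(a)}}$. These families are arbitrary, and with the type of $C$ they determine $x$.

Joining the trees under a new root gives a member of the summand of $K_{o(\sigma)}$ indexed by $C$. The reverse construction replaces the root by a fixed copy of $C$. Both composites are definably isomorphic to the identity. ∎

To distinguish the classes $K_p$ we count finite structures with a group action. Let $P_k=(\mathbb Z/2)^k$ and define
$$a_k(p)=\sum_x\frac{|\mathrm{Hom}(P_k,\mathrm{Aut}(x))|}{|\mathrm{Aut}(x)|},$$
where $x$ ranges over the finite isomorphism types in $K_p$. This sum is an invariant of coherent cryptomorphism. By the orbit–stabilizer theorem it equals the sum of $1/|\mathrm{Aut}(y)|$ over the types $y$ of finite structures equipped with a $P_k$-action. It is thus a groupoid cardinality [2]. The next proof combines the exponential formula for actions (compare [20]) with an ordering of growth rates like that of Skolem [17].

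**Lemma 4.2.** *If $p<q<\varepsilon_0$ then $a_k(p)$ and $a_k(q)$ are finite, and $a_k(q)-a_k(p)\ge\frac12$ for all large $k$.*

*Proof.* We have $a_k(0)=0$ and $a_k(p\oplus q)=a_k(p)+a_k(q)$.

An action of $P_k$ on a finite family decomposes uniquely according to the orbits of the index set. An orbit with stabilizer $W$ is induced from a single structure $y$ with a $W$-action. Since $P_k$ is abelian, $y$ is unique up to isomorphism, and the induced object has $[P_k:W]\,|\mathrm{Aut}(y)|$ automorphisms. If an object has $b$ automorphisms, then $m$ copies of it have $m!\,b^m$. Summing over all multiplicities gives
$$a_k(\omega^p)=\exp\Big(\sum_{j=0}^k c_{kj}\,a_j(p)\Big),$$
where $c_{kj}$ is $2^{j-k}$ times the number of subgroups of $P_k$ of rank $j$. So all the sums are finite and $a_k(\omega^p)\ge1$.

The number of subgroups of rank $j$ lies between $2^{j(k-j)}$ and $4\cdot2^{j(k-j)}$. Hence for fixed $J\ge2$ and $j<J$ we have $c_{kJ}\to\infty$ and $c_{kj}/c_{kJ}\to0$ as $k\to\infty$.

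We prove the inequality by induction on $q$. Cancel the common leading terms of $p$ and $q$. What remains of $q$ has a leading term $\omega^v$ with $v<q$, and every remaining term $\omega^u$ of $p$ has $u<v$. For such a $u$ put $\delta_j=a_j(v)-a_j(u)$. By induction there is $J\ge2$ with $\delta_j\ge\frac12$ for all $j\ge J$. Then
$$\log\frac{a_k(\omega^v)}{a_k(\omega^u)}\;\ge\;\tfrac12c_{kJ}-\sum_{j<J}c_{kj}|\delta_j|\;\longrightarrow\;\infty .$$
So for large $k$ the remaining terms of $p$ contribute at most half of $a_k(\omega^v)$. The inequality follows. ∎

The next lemma separates unary functions from graphs, both here and in Section 6.

**Lemma 4.3.** *For $B:\mathbf{Endo}$, every composite of homomorphisms $\mathbb Q\to\mathrm{Aut}(B)\to\mathbb Q$ is zero.*

*Proof.* We count the identity as an involution. We first show that an automorphism $g$ of a rooted forest, with all nodes of finite height, is a product of two involutions. Working level by level, choose a base point in each $g$-orbit so that parents of base points are base points. Then $h(g^nb)=g^{-n}b$, for base points $b$, defines an automorphism $h$. Both $h$ and $hg$ are involutions, and their product is $g$. In particular, every permutation of a set is a product of two involutions.

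Next let $D$ be a connected component of $B$, and let $f$ be the unary function. Let $n$ be the length of the cycle of $D$, or $0$ if there is none. There is a map $\ell:D\to\mathbb Z/n$ with $\ell(f(x))=\ell(x)+1$, where $\mathbb Z/0=\mathbb Z$. Each automorphism of $D$ changes $\ell$ by a constant, which we call its *shift*. An automorphism with shift zero fixes some forward orbit pointwise. Since $D$ is a forest rooted at the points of that orbit, the construction above writes this automorphism as a product of two involutions of $D$.

We have $\mathrm{Aut}(B)=\prod_t\mathrm{Aut}(D_t)\wr\mathrm{Sym}(I_t)$, where $I_t$ is the set of components of type $t$. Adding the shifts for each finite $I_t$ gives a homomorphism $\chi$ from $\mathrm{Aut}(B)$ to a product of cyclic groups. We claim that its kernel is generated by involutions.

Take an element of the kernel and work in all factors at once. Two involutions remove its permutation part. This leaves automorphisms of the components with shifts $s_i$, which sum to zero when $I_t$ is finite. Let $\rho$ be a permutation of $I_t$ that is a single cycle if $I_t$ is finite and has only infinite cycles otherwise. By telescoping we can solve $s_i=u_i-u_{\rho^{-1}(i)}$ within the group of shifts of $D_t$. Let $u$ act on the components with shifts $u_i$. Then $u\rho u^{-1}\rho^{-1}$ has shifts $s_i$ and is a product of four involutions. After removing it all shifts are zero, and two more involutions suffice. This proves the claim.

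A product of cyclic groups is residually finite, so the image of $\mathbb Q$ lies in the kernel of $\chi$. Every homomorphism to $\mathbb Q$ kills involutions, and hence kills this kernel. ∎

**Theorem 4.4.** *For signatures $\sigma$ and $\tau$ we have $\sigma\approx\tau$ if and only if $o(\sigma)=o(\tau)$.*

*Proof.* Equal ordinals give coherently cryptomorphic signatures by Figure 2 and Lemma 4.1. Lemma 4.2 separates the ordinals below $\varepsilon_0$. It also shows that each $K_p$ has only finitely many finite rigid types, while $\mathbf{Endo}$ and $\mathbf{Graph}$ have infinitely many.

Finally, consider the field $\mathbb Q$ together with a set on which its additive group acts freely and transitively. This structure has automorphism group $\mathbb Q$. By (2.1) so does some graph, and by Lemma 4.3 no member of $\mathbf{Endo}$ does. ∎

## 5 Cryptomorphism

Without coherence, automorphism groups need not be preserved.

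**Theorem 5.1.** *The classes $\mathbf{Magma}$, $\mathbf{HyperGraph}$ and $\mathbf{Topology}$ are coherently cryptomorphic to $\mathbf{Graph}$. The class $\mathbf{Group}$ is cryptomorphic to $\mathbf{Graph}$, but not coherently.*

*Proof.* The first two classes are wild signatures, with symbols $\alpha\times\alpha\to\alpha$ and $(\alpha\to\mathbf{Bool})\to\mathbf{Bool}$. For the other two, (2.1) and Lemma 3.4 show that it suffices to embed the simple graphs $(N,E)$.

Order $N\sqcup E$ by putting each vertex below its incident edges, and take the topology of upward closed sets. The topology determines the order, and the vertices are the minimal elements. This is a coherent embedding.

For groups, use
$$\big((\mathbb Z/3)^{(N)}\oplus(\mathbb Z/5)^{(E)}\big)\rtimes(\mathbb Z/2)^{(N)},$$
where the exponents denote direct sums. The generator of the last factor at a vertex $v$ negates the coordinate of $v$ and the coordinates of the edges incident to $v$. Distinct coordinates transform by distinct sign characters. So the normal subgroups of order $3$ are exactly the vertex coordinates, and those of order $5$ are exactly the edge coordinates.

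Conjugation on each of these subgroups defines a homomorphism to $\{\pm1\}$. An edge joins $v$ and $w$ exactly when its homomorphism is the product of those for $v$ and $w$. This constructs a copy of the graph from the group.

A finite group with no nontrivial automorphism has at most two elements. Since there are infinitely many finite rigid graphs, no cryptomorphism between these classes is coherent. ∎

**Lemma 5.2.** *Suppose that a structure class has members of every sufficiently large finite size. Then its finite members form a class cryptomorphic to the finite sets.*

*Proof.* List the finite isomorphism types by size, and within each size by their least copies in a definable well-order of $V_\omega$. Match the $i$th type with a set of $i$ elements. The size of that type is at most $i$ plus a constant, and $i$ is bounded by a fixed tower of exponentials in that size. Lemma 3.3 applies in both directions. ∎

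**Theorem 5.3.** *For signatures $\sigma$ and $\tau$, if $r(\sigma)=r(\tau)$ then $\sigma\sim\tau$.*

*Proof.* It suffices to show that $K_p\sim K_{w_d}$ when $w_d\le p<w_{d+1}$. The forest for $p$ then has height $d$. For $d\ge2$ the forest for $w_d$ is a path of length $d$, so $K_{w_d}$ is the class of all rooted trees of height at most $d$. For $d=1$ it is a root with two children, so $K_{w_1}$ is the class of pairs of sets. In both cases the forest for $p$ contains that for $w_d$, and hence $K_{w_d}$ embeds in $K_p$. By Lemmas 3.4 and 5.2 it remains to embed the infinite members of $K_p$ in those of $K_{w_d}$.

Number the labels $0,\dots,k-1$ and fix an infinite cardinal $\kappa$. Let $C$ be the set of cardinals at most $\kappa$. There is a pairing bijection $C\times C\to C$ uniformly definable from $\kappa$: take the $L$-least pairing on the order type of $C$.

Let $S_j$ be the set of types of labeled trees of height at most $j$ and size at most $\kappa$. Let $S'_j$ be the corresponding set for unlabeled trees. A member of $S_{j+1}$ is a pair $(c,m)$. Here $c<k$ is the label of the root, and $m:S_j\to C$ gives the multiplicities of its subtrees and has support of size at most $\kappa$. Similarly, a member of $S'_{j+1}$ is a multiplicity function on $S'_j$.

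For $j\ge1$ we define injections
$$u_j:S_j\sqcup\{*,\dagger\}\to S'_j .$$
Since $S_1=k\times C^k$ and $S'_1=C$, pairing gives $u_1$. Let $u_{j+1}(c,m)$ be the function with value $m(t)$ at $u_j(t)$, value $c$ at $u_j(*)$, value $\kappa$ at $u_j(\dagger)$, and value $0$ elsewhere. These trees have size exactly $\kappa$, so we may send $*$ and $\dagger$ to two fixed nonisomorphic finite trees.

Code a type $t$ of size $\kappa$ by $u_d(t)$ if $d\ge2$, and by the pair of cardinals $(u_1(t),\kappa)$ if $d=1$. This coding preserves size, so it remains injective as $\kappa$ varies.

Finally, each of these types has a definable representative. Its nodes are the sequences $((t_1,\xi_1),\dots,(t_i,\xi_i))$ in which each entry gives the type of a subtree of the preceding node and an ordinal below its multiplicity. These nodes are coded in a fixed simple type over $\kappa+1$. Lemma 3.3 therefore realizes both the coding and its inverse. ∎

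## 6 Independence

The following count of trees is familiar from classification theory [16].

**Lemma 6.1.** *Suppose that $2^{\aleph_j}\le\aleph_{j+2}$ for all finite $j$. If $\sigma$ and $\tau$ are cryptomorphic signatures, then either $r(\sigma)=r(\tau)$ or both are at least $\varepsilon_0$.*

*Proof.* Let $I_j(\sigma)$ be the number of infinite types of size at most $\aleph_j$. The size bound on constructions gives a constant $c$ such that $I_j(\sigma)\le I_{j+c}(\tau)$ and $I_j(\tau)\le I_{j+c}(\sigma)$ for all $j$. Now compare the following counts.

- For $K_{\omega\cdot m}$ we have $I_j=m(j+1)$.
- For $K_{w_1}$ we have $I_j=\aleph_0$.
- For $K_{w_d}$ with $d\ge2$ we have $I_j=\beth_{d-1}(\aleph_0)$ for all large $j$. Indeed, for $\kappa=\aleph_j$ the set $S'_1=C$ is countably infinite, and $S'_{i+1}=C^{S'_i}$ as long as $|S'_i|\le\kappa$.
- Every $K_{w_d}$ embeds in $\mathbf{Endo}$ and in $\mathbf{Graph}$. So for these two classes $I_j$ eventually exceeds each $\beth_d(\aleph_0)$.

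These counts exclude all other cases. ∎

Counting does not distinguish $\mathbf{Endo}$ from $\mathbf{Graph}$. The obstruction is that a round trip through a unary function can destroy the action of automorphisms. It would then produce a canonical copy of the original structure.

**Theorem 6.2.** *In the extension of $L$ by $\aleph_2$ Cohen reals, two signatures are cryptomorphic if and only if they have the same rounded ordinal.*

*Proof.* Lemma 6.1 applies in this model, so it remains to show that $\mathbf{Endo}\not\sim\mathbf{Graph}$. Write the model as $L[g]$, where $g:\omega_2\to\mathbb Z$ is generic for finite partial functions. Let $\Gamma$ be the group of finitely supported functions $\omega_2\to\mathbb Z$, with basis elements $\delta_\xi$. Every $h\in g+\Gamma$ is generic and satisfies $L[h]=L[g]$. For $a\in\Gamma$ put $S_\xi(a)=\sum_{\eta>\xi}a(\eta)$.

For $h\in g+\Gamma$ we define a structure $A_h$. It has three rigid auxiliary sorts: the ordered set $\omega_2$ and the rings $\mathbb Z$ and $\mathbb Q$. Its main sort is $\mathbb Q\times\Gamma$. It has an action of $\mathbb Q$, a family of permutations $e_\xi$, and a labeling $\ell$, given by
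$$
\begin{aligned}
q'+(q,a)&=(q'+q,\;a),\\
e_\xi(q,a)&=(q+S_\xi(a),\;a+\delta_\xi),\\
\ell(q,a)&=h+a.
\end{aligned}
$$
Each of the three is a single binary function symbol with one auxiliary argument. The $e_\xi$ commute with the action of $\mathbb Q$, and
$$e_\xi e_\eta(x)=1+e_\eta e_\xi(x)\qquad\text{for }\xi<\eta. \tag{1}$$

An automorphism preserves each fiber of $\ell$ and acts on it by a translation. Because it commutes with every $e_\xi$, these translations are all equal. Thus $\mathrm{Aut}(A_h)\cong\mathbb Q$. For $b\in\Gamma$, the map
$$(q,a)\mapsto\Big(q+\sum_\xi a(\xi)S_\xi(b),\;a+b\Big)$$
is an isomorphism $A_{g+b}\to A_g$. So the set $X$ of copies of $A_h$ whose carriers are cardinals does not depend on $h$.

Suppose that $\mathbf{Endo}\sim\mathbf{Graph}$. By (2.1) there are constructions $F$ into $\mathbf{Endo}$ and $G$ out of it such that $H=G\circ F$ satisfies $H(A)\cong A$ for all $A\in X$. By Lemma 4.3, $H$ sends every automorphism of $A$ to the identity. Hence for $A,A'\in X$, all isomorphisms $A\to A'$ induce the same isomorphism $H(A)\to H(A')$. These induced isomorphisms are closed under composition. Identifying the structures $H(A)$ along them gives a structure $B\cong A_g$ that is definable from $X$.

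For $h\in g+\Gamma$, let $b(h)$ be the element of $B$ with label $h$ that is least in the canonical well-order of $L[h]$. Define rationals $t_\xi(h)$ by
$$e_\xi(b(h))=t_\xi(h)+b(h+\delta_\xi).$$
The set $X$ is uniformly definable from $h$. So $t_\xi(h)$ is defined in $L[h]$ from $h$, $\xi$ and $\theta$ by a single formula. For each $\xi$ it is therefore the value at $h$ of a single forcing name. By the countable chain condition there is a countable set $D_\xi\subseteq\omega_2$ such that $t_\xi(h)$ depends only on $h{\restriction}D_\xi$.

Choose $\eta<\omega_2$ outside $\omega_1\cup\bigcup_{\xi<\omega_1}D_\xi$, and then choose $\xi<\omega_1$ outside $D_\eta$. We have $t_\xi(g+\delta_\eta)=t_\xi(g)$ and $t_\eta(g+\delta_\xi)=t_\eta(g)$. It follows that
$$e_\xi e_\eta(b(g))=t_\xi(g)+t_\eta(g)+b(g+\delta_\xi+\delta_\eta)=e_\eta e_\xi(b(g)).$$
This contradicts (1). ∎

An inaccessible cardinal remains inaccessible in $L$ and in this extension of $L$. Theorems 5.3 and 6.2 therefore give the following.

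**Corollary 6.3.** *If ZFC with a universe is consistent, then it proves that two given signatures are cryptomorphic if and only if they have the same rounded ordinal.*

We now turn to universes with more cryptomorphisms. Recall that $V=\mathrm{HOD}$ is equivalent to the existence of a definable well-order of the universe [15].

**Theorem 6.4.** *If $V=\mathrm{HOD}$ then $\mathbf{Endo}\sim\mathbf{Graph}$. If GCH also holds, as it does in $L$, then two signatures are cryptomorphic if and only if their rounded ordinals are equal or are both at least $\varepsilon_0$.*

*Proof.* Given a graph type of infinite size $\kappa$, let $z$ be its least copy with carrier $\kappa$. The finite sequences $z\ni z_1\ni\cdots\ni z_n$ form a rooted tree of size $\kappa$, whose isomorphism type determines $z$ by Mostowski collapse. Regard this tree as a member of $\mathbf{Endo}$ through its parent function, with the root fixed.

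This gives a definable size-preserving injection on infinite types. Taking least copies on $\kappa$, Lemma 3.3 realizes both the injection and its inverse. Lemmas 5.2 and 3.4 now give $\mathbf{Endo}\sim\mathbf{Graph}$. The second statement follows from Theorem 5.3 and Lemma 6.1. ∎

**Theorem 6.5.** *The following are equivalent.*

1. *All signatures are cryptomorphic.*
2. $\mathbf{Set}\sim\mathbf{Graph}$.
3. *$V=\mathrm{HOD}$, and there is a finite $n$ such that for every infinite $\kappa$ there are at least $\kappa$ cardinals between $\kappa$ and $\beth_n(\kappa)$.*

*These conditions are consistent relative to an inaccessible cardinal.*

*Proof.* Clearly (1) implies (2). Assume (2). A set $z$ is determined by the type of the membership graph on the transitive closure of $\{z\}$. The cryptomorphism therefore gives a definable injection of $U$ into the cardinals, and so $V=\mathrm{HOD}$.

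Let $\beth_n$ bound both constructions, and put $\lambda=\beth_{n+1}(\kappa)$. There are at least $\lambda$ graph types of size $\lambda$, for example well-orders. They correspond to distinct cardinals $\mu$ with $\lambda\le\beth_n(\mu)$ and $\mu\le\beth_n(\lambda)$. These cardinals satisfy $\kappa<\mu\le\beth_{2n+1}(\kappa)$, which gives (3).

Assume (3). Well-order the infinite graph types by size, and then by their least copies. Recursively assign to each type of size $\kappa$ the least unused cardinal that is at least $\kappa$. This type has at most $2^\kappa$ predecessors. Applying (3) to $\beth_2(\kappa)$ shows that the assigned cardinal is at most $\beth_{n+2}(\kappa)$. Lemmas 3.3 and 5.2 now embed $\mathbf{Graph}$ in $\mathbf{Set}$. By Section 4, $\mathbf{Set}$ embeds in every signature and every signature embeds in $\mathbf{Graph}$. So (1) follows from Lemma 3.4.

A model of (3) is given in Appendix C. ∎

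## 7 Extensions and Conclusions

Signatures are classified up to coherent cryptomorphism by a computable ordinal. Assuming consistency, a rounding of that ordinal classifies them up to provable cryptomorphism. We mention two directions for further work.

**Classes with Axioms.** Lemma 3.4 and property (2.1) apply to every structure class. A class is therefore cryptomorphic to $\mathbf{Graph}$ exactly when graphs embed in it. We have used this for groups and topological spaces, but have not classified the classes in which graphs do not embed.

**Definite Descriptions.** McAllester [11] proposes an operator $\mathbf{The}(\sigma,u)$ that selects a representative of the isomorphism type of $u$. The proof of Theorem 6.2 shows that in the Cohen model this operator has no definable interpretation, even for a closed signature $\sigma$. It would be interesting to know which further cryptomorphisms become provable when it is added as a primitive.

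## A Expressibility

*Proof of Lemma 3.2.* We begin with Boolean expressions, using the standard translation of set theory into logic with quantifiers over sorts [19]. Every set in $U$ is coded by a pointed, well-founded, extensional graph. Being such a graph is expressible. Equality and membership between coded sets are expressible by quantifying over maps between the graphs. Since the language can quantify over all graphs, every formula of set theory has a translation.

To test an invariant relation at $(x,a)$, say that some coded pair $(x',a')$ satisfies its defining formula and is isomorphic to $(x,a)$. The last condition is expressed by recursion on the finitely many simple types involved.

Now let $F$ be a construction. Let $\beta_j$ be the subtype of $T_j[x]\to\mathbf{Bool}$ consisting of the singleton predicates of elements of the $j$th carrier of $F(x)$. We claim that for each simple type $T$ over the $\beta_j$, and each Boolean expression $\Psi[t]$ that always has a unique witness $t:T$, some expression names the witness. The proof is by induction on $T$, allowing further free variables.

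- For $\mathbf{Bool}$, use $\exists t\,(\Psi[t]\wedge t)$.
- For $\beta_j$, use $\lambda u{:}T_j[x]\;\exists t\,(\Psi[t]\wedge t(u))$.
- For a product, name the two components.
- For a function type, use $\lambda a\;e[a]$, where $e[a]$ names the unique $b$ such that $\exists t\,(\Psi[t]\wedge t(a)=b)$.

The copy of $F(x)$ on the carriers $\beta_j$ is described by a Boolean expression, so the claim names it. Taking singletons is a definable isomorphism from $F(x)$ to this copy.

Conversely, let $F[x]$ be a natural function. For a fixed expression the semantic clauses give a definition in $U$. A variable ranging over a proper class can be bound only inside a Boolean expression or in the type argument of a transport map. So the carriers of $F[x]$ are built from the carriers of $x$ and $\mathbf{Bool}$ by subtypes, dependent pairs and dependent functions.

By induction each such set injects definably into a fixed simple type. A subtype injects into its ambient type. A dependent pair type injects into a product. A dependent function type injects, by taking graphs, into the predicates on a product. These injections commute with transport, and so they turn $F$ into a construction. ∎

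## B The Coding Properties

In each case we describe a code and a way to decode it. Every element of the code can be identified from the decoded elements to which it is attached. This gives both of the definable isomorphisms required for coherence.

*Proof of (2.1).* Add a sort for each subexpression of the simple type $T$ of the signature. Add relations for projection and application, and mark $\mathbf{True}$ and the given element of $T$. This produces a relational structure in a finite first-order language.

Form a graph with a vertex for each element, a vertex for each tuple in each relation, and a vertex for each position in each such tuple. Join each position to its tuple and to its entry. Color the vertices by positive integers recording sorts, relation symbols and position numbers. Add one more vertex of a new color. This graph is bipartite and uses finitely many colors.

To remove the colors, attach to each vertex $v$ of color $c$ a triangle $v,v',v''$. Attach a path of length $c+1$ to $v'$ and a path of length $1$ to $v''$. There are no other triangles. In each triangle, $v$ is the only vertex all of whose neighbors lie in triangles, and the path lengths identify $v'$, $v''$ and $c$. The gadget at the extra vertex supplies two definable disjoint edges. Finally, add one isolated vertex. ∎

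*Proof of (2.2).* Let $(N,E)$ belong to a coding class. We encode it in one or two symbols, so that each sort used has a definable element. All other sorts are singletons. All other symbols are constant, with value $\mathbf{False}$ or that definable element.

First suppose that there are two function symbols $f:\alpha\to\beta$ and $g:\alpha\to\gamma$. Let $\alpha$ consist of the vertices, the edges and the incident pairs $(v,e)$. Put $f(v,e)=e$ and $g(v,e)=v$, and let both functions fix vertices and edges. Any codomain other than $\alpha$ is a copy of $N\sqcup E$. The vertices are the elements that are alone in their $f$-fiber. The edges are the remaining elements that are alone in their $g$-fiber. A vertex lies on an edge when the $g$-fiber containing the vertex meets the $f$-fiber containing the edge.

Otherwise there is a symbol $R:A_1\times\cdots\times A_n\to B$ that is not small. For each prime type $A\ne\mathbf{Bool}$ there is a sort with a definable injection $\iota$ into $A$, provided all sorts are nonempty. If the values of $A$ lie in a sort, use constant functions. If $A$ is a predicate type, recursively inject a sort into its first argument type, and send $a$ to the predicate "the first argument is $\iota(a)$".

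We will mark certain arguments of $R$, and let $R$ take one definable value on the marked arguments and another elsewhere. The sorts assigned below each have two definable elements. If $B$ is a different sort, make it a two-element set.

Suppose that $n\ge2$, with sorts $\alpha$ and $\beta$ injecting into $A_1$ and $A_2$. If $\alpha=\beta$, let this sort be $N$ and mark the tuples beginning with $\iota(a),\iota(b)$ for adjacent $a$ and $b$. If $\alpha\ne\beta$, let them be $N$ and $E$ and use incidence instead. The row of the isolated vertex is entirely unmarked, and no row is entirely marked. So $R$ determines which value is the mark, and hence determines the graph.

Suppose instead that $n=1$. Then $A_1=C_1\times\cdots\times C_m\to D$ with $m\ge1$. Let the sort $\alpha$ injecting into $C_1$ be $N$.

- If $D\ne\alpha$, let $D$ have two elements $0$ and $1$. For each edge $\{a,b\}$, mark the function that is $1$ exactly when its first argument is $\iota(a)$ or $\iota(b)$. Since $|N|\ge5$, a marked function determines both its edge and the element $1$.
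- If $D=\alpha$, then for each ordered adjacent pair $(a,b)$ mark the function that is $b$ when its first argument is $\iota(a)$ and is $a$ otherwise. Its range is the edge.

In both cases constant functions are unmarked, so again $R$ determines the marks. ∎

*Proof of (2.3).* Take the disjoint union of the carriers. Apply the outgoing function where there is one and the identity elsewhere. Color each element by a positive integer recording its sort, its predicates and the constants that name it. Add a fixed point with a new color recording the Boolean constants.

To each element of color $c$ attach two incoming chains, of lengths $1$ and $c+1$. The colored elements are then exactly those with at least two preimages, and the chains determine their colors. The extra fixed point is a definable element of the code. ∎

*Proof of (2.4).* Applying the preceding proof to $\mathbf{Endo}$ itself, we may assume that the given structure $(Y,f)$ has a definable element. Let each sort on a cycle of the signature be a copy of $Y$. Interpret one function on the cycle as $f$ and the others as identities. Make the other sorts singletons and the other symbols constant. The identity functions identify the copies of $Y$, and the remaining function on the cycle recovers $f$. ∎

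## C A Model for Theorem 6.5

We use McAloon's method of coding sets into the continuum function [10], with the coding chosen generically. Start in $L$ with $\theta$ inaccessible. For $i<\theta$ define cardinals of $L$ by
$$\lambda_0=\aleph_0,\qquad \mu_i=\lambda_i^{+\lambda_i},\qquad\lambda_{i+1}=\mu_i^{+++},\qquad\lambda_\delta=\Big(\sup_{i<\delta}\lambda_i\Big)^{++},$$
where $\delta$ is a limit ordinal and $\lambda^{+\lambda}$ is the $\lambda$th cardinal above $\lambda$. These cardinals are cofinal in $\theta$.

Force with an iteration of length $\theta$, taking inverse limits below $\theta$ and the direct limit at $\theta$. At stage $i$, the generic chooses between adding $\mu_i^+$ and adding $\mu_i^{++}$ Cohen subsets of $\lambda_i$.

By induction and GCH, the first $i$ stages have a dense subset of size less than $\lambda_i$. So at stage $i$ we have $\lambda_i^{<\lambda_i}=\lambda_i$, and GCH holds from $\lambda_i$ upward. The forcing at that stage is ${<}\lambda_i$-closed, has the $\lambda_i^+$-chain condition, and gives $2^{\lambda_i}$ the chosen value. The rest of the iteration is ${<}\lambda_{i+1}$-closed. Thus this value is preserved, as are all cardinals in $[\lambda_i,\lambda_{i+1}]$. The same factorization shows that $\theta$ remains inaccessible and that each bounded subset of $\theta$ is added at a bounded stage.

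By density, each such subset is copied into the sequence of choices on some later interval of stages. The choices can be read from the values $2^{\lambda_i}$, and the sequence of the $\lambda_i$ is definable. So the new universe $U$ satisfies $V=\mathrm{HOD}$.

Finally let $\kappa<\theta$ be an infinite cardinal, and let $i$ be least with $\kappa<\lambda_i$. If $i=j+1$ then $2^\kappa\ge\mu_j^+$, so $\lambda_i\le\beth_3(\kappa)$. If $i$ is a limit then $\lambda_i\le\beth_2(\kappa)$. In either case $\beth_4(\kappa)\ge2^{\lambda_i}>\mu_i$. There are $\lambda_i$ cardinals between $\lambda_i$ and $\mu_i$, so condition (3) holds with $n=4$. ∎
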